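# Minimax Loss Bounds for Storage Control with Drifting Periodic Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A storage device can be operated by fitting a periodic price model to the coming day, solving it over an infinite horizon, and starting again on the next day. We ask how far any policy can improve on this scheme when the daily pattern drifts. The device is lossless and takes $n\ge2$ periods to fill or to empty. Prices are independent and lie in $[0,1]$. Their laws move by at most $\epsilon$ in the $q$-Wasserstein distance from one cycle of $p$ periods to the next, and are known $H\ge p$ periods ahead. Let $\delta=n\epsilon/p$. For even $p$, and a discount factor $\gamma$ with $n+H\le1/(1-\gamma)$, we prove that the minimax loss per period is, up to absolute constants,**

$$\min\Big\{\frac{n}{n+H},\ \ \delta^{q/(q+1)},\ \ \frac{\delta}{(n(1-\gamma))^{1/q}}\Big\}.$$

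**The last two terms are achieved by greedy periodic policies computed with a suitable discount factor. For odd $p$, the upper bound improves: $1/(1-\gamma)$ is replaced by $M=\min\{1/(1-\gamma),n^2p\}$. It is matched when $n+H$ is a small enough fraction of $M$. Two examples with even $p$ show that the optimal order can be lost by planning with the true discount factor, or by re-solving at every period.**

## I. INTRODUCTION

A look-ahead policy must make some assumption about the time beyond its forecast. Hu and Defourny [1] propose to assume that the forecast repeats forever. They bound the loss of policies greedy for periodic approximate value functions, and apply the method to a battery whose price model is recalibrated daily. Their bounds concern an exactly periodic environment, in which recalibration would be unnecessary. They leave open the performance of the scheme in nonstationary environments.

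We study this question for a version of their battery model, with price laws that drift by at most $\epsilon$ per cycle. Standard arguments give three guarantees on the loss per period when $p(1-\gamma)\le1$. The value-error argument of [1], [2] gives $O(\epsilon/(p(1-\gamma)^2))$. A Bellman-residual argument [3] gives $O(\epsilon/(p(1-\gamma)))$. Keeping each model for several cycles, in the manner of the restart schemes of [4], gives $O(\sqrt{n\epsilon/p})$. None of them depends on the sense in which the drift is small.

Several neighboring questions have been studied. Rolling-horizon error bounds for nonhomogeneous Markov Decision Processes are given in [5]. Wasserstein distances measure nonstationarity in [6], [7], and [8] bounds dynamic regret in time-varying models under a contraction condition. For storage, Prat et al. [9] characterize deterministic forecast horizons. Anunrojwong et al. [10] obtain nearly matching regret bounds for i.i.d. prices against a benchmark that sees the realized prices, and identify a gap at the median price as a source of difficulty. Our hard instances also have such a gap, but our benchmark knows only the future laws. We know of no earlier matching bounds for storage under drift.

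The paper makes three contributions, all for a lossless device with symmetric power limits and independent bounded prices.

- We bound the loss of recalibrated periodic policies under drift in the $q$-Wasserstein distance. The square root improves to the exponent $q/(q+1)$, and the dependence on $1/(1-\gamma)$ improves to the power $1/q$. For odd cycle lengths, the loss is at most linear in $\epsilon$, uniformly in $\gamma$.

- We prove a matching lower bound for all policies with look-ahead $H$. It holds for even $p$ when $n+H\le1/(1-\gamma)$, and for odd $p$ under a stronger condition that requires a large capacity. In this range, no policy improves on our upper bound by more than an absolute factor.

- For even $p$ and $q<\infty$, we show that planning with the true discount factor can lose a fixed amount per cycle as $\gamma\to1$, however small the drift. For even $p\ge8$, $n\ge5$ and $\gamma^p\ge1/2$, we show that re-solving at every period can multiply the worst-case loss by a factor of order $p/n$.

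Section II sets up the model. Section III proves the upper bounds, and Section IV the lower bound. Section V gives the two examples, and Section VI concludes.

## II. STORAGE WITH DRIFTING PERIODIC PRICES

This section defines the loss and recalls the structure of the Bellman operator.

### A. Problem Formulation

Fix integers $n\ge2$ and $H\ge p\ge1$, and a discount factor $\gamma\in(0,1)$. The unit of energy is the amount exchanged in one period at full power.

- The charge level is $S_t\in\{0,\dots,n\}$, with $S_0=0$.
- The prices $P_t\in[0,1]$ are independent, with laws $F=(F_t)_{t\ge0}$.
- After observing $P_t$, the operator chooses $A_t\in\{-1,0,1\}$ (buy, hold, sell) such that $S_{t+1}=S_t-A_t\in\{0,\dots,n\}$.
- The return of a policy $\pi$ is $J^\pi=\mathbb E\sum_{t\ge0}\gamma^tP_tA_t$.

For $q\in[1,\infty]$, let $W_q$ be the smallest $L^q$ distance between two random variables with given laws. When $q=\infty$, we read $1/q=0$ and $q/(q+1)=1$.

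**Assumption.** For a given $\epsilon\in(0,1]$,

$$W_q(F_t,F_{t+p})\le\epsilon\quad\text{for all }t\ge0.\tag{1}$$

With $q=\infty$, each price quantile moves by at most $\epsilon$ per cycle. With $q=1$, the probability of a full-size price spike may change by $\epsilon$.

A policy has *look-ahead $H$* if $A_t$ is a measurable function of $P_0,\dots,P_t$, of $F_0,\dots,F_{t+H-1}$, and of independent randomization. It may depend on all the parameters. Let $V_t^*(s)$ be the optimal reward-to-go from level $s$, before $P_t$ is observed, when the whole sequence $F$ is known.

**Definition 1.** The worst-case loss per period and the minimax loss are

$$\ell(\pi)=\sup_F\,(1-\gamma)\big(V_0^*(0)-J^\pi\big),\qquad \ell^*=\inf_\pi\ell(\pi),$$

where $F$ satisfies (1) and $\pi$ has look-ahead $H$.

For $\theta\in(0,1)$, put

$$M_\theta=\begin{cases}1/(1-\theta)&p\text{ even},\\ \min\{1/(1-\theta),\,n^2p\}&p\text{ odd}.\end{cases}$$

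With $M=M_\gamma$ and $\delta=n\epsilon/p$, the rate to be established is

$$\rho=\min\Big\{\frac n{n+H},\ \ \delta^{q/(q+1)},\ \ \delta\,(M/n)^{1/q}\Big\}.\tag{2}$$

### B. Optimality Conditions

For a function $G$ on $\{0,\dots,n\}$, define

$$(T_{F_t}G)(s)=\mathbb E\max_a\,[P_ta+G(s-a)],$$

where $a$ ranges over the feasible actions. Then $V_t^*=T_{F_t}(\gamma V_{t+1}^*)$.

Write $\nabla G(k)=G(k)-G(k-1)$ for $1\le k\le n$, with the conventions $\nabla G(0)=+\infty$ and $\nabla G(n+1)=-\infty$. Norms of $\nabla G$ involve only $1\le k\le n$. Call $G$ *regular* if $1\ge\nabla G(1)\ge\dots\ge\nabla G(n)\ge0$. For regular $G$,

$$\nabla T_{F_t}G(k)=\mathbb E\,\operatorname{median}\{\nabla G(k-1),\,P_t,\,\nabla G(k+1)\}.\tag{3}$$

This recursion is known; see [11]. To verify it, note that the maximum is a sup-convolution of two concave sequences. Its increments at $k=0,\dots,n+1$ are the numbers $P_t,P_t,\nabla G(1),\dots,\nabla G(n)$ in decreasing order, and the $(k+1)$-th largest is the median in (3). In particular, $T_{F_t}G$ is regular.

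An action greedy for a regular $G$ at level $s$ sells if $P_t>\nabla G(s)$, and does not sell if $P_t<\nabla G(s)$. It buys if $P_t<\nabla G(s+1)$, and does not buy if $P_t>\nabla G(s+1)$.

Given $p$ laws and a planning discount factor $\theta\in(0,1)$, the *periodic value function* is the unique solution of

$$U_i=T_{F_i}(\theta U_{i+1}),\qquad\text{indices modulo }p.\tag{4}$$

The value iteration of [1] converges to it. The functions $U_i$ and $V_t^*$ are regular, being limits of iterates started from zero.

**Definition 2.** At the start of cycle $d=0,1,\dots$, the *recalibrated policy* $\pi^\theta$ computes the solution $U^d$ of (4) for the laws $F_{dp},\dots,F_{dp+p-1}$. At time $dp+i$, with $0\le i<p$, it is greedy for $\theta U^d_{i+1}$. Ties are broken arbitrarily.

This policy has look-ahead $p$. The daily scheme of [1] corresponds to $\pi^\gamma$.

## III. NEAR-OPTIMALITY BOUNDS FOR RECALIBRATED POLICIES

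We first bound the change in marginal values caused by one recalibration, and then convert it into a bound on the loss.

### A. Sensitivity of the marginal values

**Proposition 1.** *Let $U$ and $U'$ solve (4) for laws with $W_q(F_i,F_i')\le\epsilon$, $i=0,\dots,p-1$. Then*

$$\|\nabla U_0-\nabla U_0'\|_q\le\epsilon\,(8M_\theta)^{1/q}.$$

Adding the errors period by period would give a bound proportional to $\epsilon/(1-\theta)$. The proof shows that it is their $q$-th powers that add up. These powers are carried by a walk on the charge levels, and disappear when the walk exits. With even $p$, the walk may alternate between two levels forever. With odd $p$, it cannot stay confined.

**Proof of Proposition 1:** Suppose $q<\infty$. The case $q=\infty$ follows in the limit, since $W_q\le W_\infty$. Put $d_i=\nabla U_i-\nabla U_i'$ and $e_i(k)=|d_i(k)|^q$.

Fix $i$. Let $(P,P')$ be an optimal coupling of $F_i$ and $F_i'$, and let $\lambda$ be independent and uniform on $[0,1]$. Set $I_0=0$, $I_{n+1}=1$, and for $1\le k\le n$,

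$$I_k=\mathbf 1\big\{\lambda P+(1-\lambda)P'>\theta\,[\lambda\nabla U_{i+1}(k)+(1-\lambda)\nabla U'_{i+1}(k)]\big\}.$$

By regularity, $I_k$ is nondecreasing in $k$. The median in (3) is continuous and piecewise affine along the segment joining the two sets of arguments. Integrating its derivative gives

$$d_i(k)=\mathbb E\big[I_{k-1}\,\theta d_{i+1}(k-1)+(1-I_{k+1})\,\theta d_{i+1}(k+1)+(I_{k+1}-I_{k-1})(P-P')\big],$$

where the terms involving $d_{i+1}(0)$ and $d_{i+1}(n+1)$ are omitted. Exactly one of the three weights equals one, and the others vanish. Jensen's inequality and $\theta^q\le\theta$ give, componentwise,

$$e_i\le\theta K_ie_{i+1}+b_i,\qquad b_i(k)=\mathbb E\big[(I_{k+1}-I_{k-1})|P-P'|^q\big].$$

Here $K_i$ moves a fraction $\alpha_i(k)=\mathbb EI_k$ of the mass at $k$ to $k+1$, moves the rest to $k-1$, and discards what leaves $\{1,\dots,n\}$. The sum of the $b_i(k)$ telescopes, so $\|b_i\|_1\le2\epsilon^q$. Iterating,

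$$\|e_0\|_1\le\sum_{t\ge0}\theta^t\,\|K_0\cdots K_{t-1}b_t\|_1\le\frac{2\epsilon^q}{1-\theta}.\tag{5}$$

This settles the case of even $p$.

Now let $p$ be odd, and put $C_i=K_i\cdots K_{i+p-1}$. Extend each $\alpha_t$ by $0$ on $k\le0$ and by $1$ on $k>n$. The extended functions are nondecreasing, and the corresponding walk on $\mathbb Z$ never returns once it leaves $\{1,\dots,n\}$.

Run the $p$ steps of $C_i$ from all starting points with common uniform variables, moving up when the variable is below the current value of $\alpha_t$. Whenever one copy moves up, so does every higher copy. Hence the displacement $\Delta(k)$ from the starting point $k$ is nondecreasing in $k$. It is also odd, so $|\Delta(k)|\ge1$.

Clip $\Delta$ to $[-n,n]$. This preserves monotonicity and the bound $|\Delta|\ge1$, and does not change the chain killed on leaving $\{1,\dots,n\}$. By monotonicity, there is $k^*\in[1,n]$ with $(k-k^*)\,\mathbb E\Delta(k)\ge0$ for $1\le k\le n$. Thus

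$$\mathbb E\,(k+\Delta(k)-k^*)^2\ge(k-k^*)^2+1.$$

Up to and including the exit, the squared distance to $k^*$ is at most $4n^2$. By optional stopping, the expected number of cycles until exit is at most $4n^2$. Therefore $\sum_{j\ge0}\|C_i^jb_i\|_1\le4n^2\|b_i\|_1$.

The term $t=i+jp$ of (5) is at most $\|C_i^jb_i\|_1$. Summing over $j\ge0$ and $0\le i<p$ gives $\|e_0\|_1\le8n^2p\,\epsilon^q$. Together with (5), this proves the claim. ∎

### B. Bounding the loss

**Proposition 2.** *For $0<\theta\le\gamma$,*

$$\ell(\pi^\theta)\le n(\gamma-\theta)+\min\big\{n/p,\ 8\delta\,(M_\theta/n)^{1/q}\big\}.\tag{6}$$

*If $\delta<1$ and $\theta=\min\{\gamma,\,1-\delta^{q/(q+1)}/n\}$, then $\ell(\pi^\theta)\le9\,\delta^{q/(q+1)}$. For all values of the parameters, $\ell^*\le9\rho$.*

For $q=1$ and even $p$, we recover the orders of the residual and restart bounds of Section I. For $q=2$, the rate is $\delta^{2/3}$. For $q=\infty$, the unmodified policy $\pi^\gamma$ loses at most $8\delta$.

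The use of a lower discount factor to limit the effect of approximation errors is borrowed from [12]. The residual argument below is standard [3], as is the solution of separate blocks used for the first term of (2); see for instance [13].

**Proof of Proposition 2:** Fix $F$. Let $G_t$ be uniformly bounded functions, and put $\tilde V_t=T_{F_t}G_t$. Any policy for which $S_t$ is independent of $P_t$ satisfies

$$\mathbb E[P_tA_t+G_t(S_{t+1})]\le\mathbb E\,\tilde V_t(S_t),\tag{7}$$

with equality if it is greedy for $G_t$. Summing with weights $\gamma^t$,

$$J^\pi\le\tilde V_0(0)+\sum_t\gamma^t\,\mathbb E\,(\gamma\tilde V_{t+1}-G_t)(S_{t+1}),$$

again with equality for a greedy policy. Writing $\operatorname{sp}=\max-\min$, a greedy policy therefore satisfies

$$V_0^*(0)-J^\pi\le\sum_t\gamma^t\operatorname{sp}(\gamma\tilde V_{t+1}-G_t).\tag{8}$$

For $\pi^\theta$ and $t=dp+i$, we have $G_t=\theta U^d_{i+1}$ and $\tilde V_t=U_i^d$. The residual in (8) is $(\gamma-\theta)U^d_{i+1}$, plus $\gamma(U_0^{d+1}-U_0^d)$ when $i=p-1$. The first part has span at most $n(\gamma-\theta)$. For the second, regularity, Hölder's inequality and Proposition 1 give

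$$\operatorname{sp}(U_0^{d+1}-U_0^d)\le\|\nabla U_0^{d+1}-\nabla U_0^d\|_1\le\min\{n,\ 8n\epsilon(M_\theta/n)^{1/q}\}.$$

Since $(1-\gamma)\gamma^p/(1-\gamma^p)\le1/p$, we obtain (6).

Let $x=\delta^{q/(q+1)}<1$. The stated choice of $\theta$ gives $n(\gamma-\theta)\le x$ and $M_\theta\le n/x$. Hence $\ell(\pi^\theta)\le x+8\delta x^{-1/q}=9x$. If $\delta\ge1$, the second term of (2) exceeds the first and plays no role. The choice $\theta=\gamma$ accounts for the third term.

For the first term, take $G_t=0$ when $H$ divides $t+1$, and $G_t=\gamma\tilde V_{t+1}$ otherwise. The greedy policy has look-ahead $H$, and (8) bounds its loss by $n/H$. The idle policy loses at most $1$. Finally, $\min\{1,n/H\}\le2n/(n+H)$. ∎

## IV. A LOWER BOUND FOR ALL LOOK-AHEAD POLICIES

In this section, the policy is arbitrary. It need not be periodic, Markov, deterministic, or greedy for a value function.

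### A. Statement of the bound

**Proposition 3.** *Let $R$ be a multiple of $p$ with $R\ge\max\{8n,H\}$, and let*

$$g=\min\Big\{1,\ \frac{\epsilon R}{p}\Big(\frac R{8n}\Big)^{1/q}\Big\}.$$

*Then*

$$\ell^*\ge2^{-22}\gamma^{64R}\,\frac{gn}R-\mathbf 1\{p\text{ odd}\}\,\frac{3gn}M.\tag{9}$$

**Corollary.** *Let $\kappa=1$ for even $p$, and $\kappa=2^{-30}$ for odd $p$. There is an absolute constant $c>0$ such that, whenever $n+H\le\kappa M$,*

$$c\rho\le\ell^*\le9\rho.$$

The constant $c$ is very small and has not been optimized, so the Corollary is a statement about orders of magnitude. The parameters of the example in [1], namely $n=2$, $p=24$ and $\gamma=0.99$, satisfy its hypothesis for $H\le98$. For odd $p$, the hypothesis forces $n$ to be large.

Each policy used in Proposition 2 is idle, uses a long horizon with no terminal reward, or uses the periodic extension of a single cycle. In the range of the Corollary, combining these devices can therefore gain only a constant factor in the worst case.

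### B. Construction of the prices

Most prices are $0$ or $g$, and keep the battery trading at full power. Occasionally, an intermediate quote allows the stock to be adjusted cheaply. The quotes follow a martingale. They fade in and out slowly, which keeps the drift small and hides the next quote from the look-ahead.

The martingale is the multiply-or-vanish process familiar from prophet inequalities (cf. [14]). Its use as a shadow price is a form of martingale duality (cf. [15]). Lin et al. [16] used saturated power limits to prevent the decay of perturbations in inventory control.

Put $w=8n/R\le1$, $\beta=\gamma^{4R}$ and $\eta=\beta^2/8$. All random draws below are independent.

1) *Signs.* Group the first $2\lfloor p/2\rfloor$ periods of each cycle into consecutive pairs. Set $(\sigma_t,\chi_t)=(-1,\gamma)$ in the first period of a pair, and $(\sigma_t,\chi_t)=(1,1)$ in the second. If $p$ is odd, the last period is a *coin period*, with $\chi_t=1$ and $\sigma_t$ uniform on $\{-1,1\}$.

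2) *Rounds.* Round $j$ consists of the times $4Rj\le t<4R(j+1)$, and $j(t)$ is the round containing $t$. Let $\phi_t$ be the $4R$-periodic piecewise linear function with values $0,0,1,1,0$ at $0,R,2R,3R,4R$.

3) *Quotes.* Group the rounds into epochs of six. In the first round of an epoch, $\xi_j=\eta^5$. If round $j$ is not the last of its epoch, then $\xi_{j+1}=\xi_j/\eta$ with probability $\eta$, and $\xi_{j+1}=0$ otherwise. Thus $0\le\xi_j\le1$ and $\mathbb E\xi_j=\eta^5$. Put $\mu_t=g\chi_t\xi_{j(t)}$.

4) *Prices.* Let $Z_t$ be Bernoulli with mean $w$, and set

$$P_t=(1-Z_t\phi_t)\,g\,\mathbf 1\{\sigma_t=1\}+Z_t\phi_t\,\mu_t.$$

Given $\xi=(\xi_j)$, the prices are independent and lie in $[0,g]$. Their laws define an instance $F(\xi)$.

### C. Proofs

**Proof of Proposition 3:** Expectations include the draw of $\xi$ unless stated otherwise. Define

$$B=\mathbb E\sum_t\gamma^t\sigma_tP_t,\qquad D=ng\eta^5\sum_{e\ge1}\beta^{6e}.$$

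*Step 1: every $F(\xi)$ satisfies (1).* Fix $\xi$ and $t$, and couple $P_t$ and $P_{t+p}$ by using the same $(\sigma,Z)$. Since $\chi_{t+p}=\chi_t$, their difference is $Z(\psi_t-\psi_{t+p})$, where

$$\psi_s=g\,\phi_s\,\big(\chi_t\xi_{j(s)}-\mathbf 1\{\sigma=1\}\big).$$

The function $\phi$ is $1/R$-Lipschitz and vanishes at the start of each round. Hence $|\psi_{s+1}-\psi_s|\le g/R$ for all $s$, and

$$W_q(F_t,F_{t+p})\le w^{1/q}gp/R\le\epsilon.$$

*Step 2: a policy with look-ahead $H$ earns at most $B+D$ on average.* By construction, $\sigma_t(P_t-\mu_t)\ge0$. Since $|A_t|\le1$,

$$P_tA_t\le\sigma_tP_t-\sigma_t\mu_t+\mu_tA_t.$$

We have $\mathbb E\sum_t\gamma^t\sigma_t\mu_t=0$, because the two terms of each pair cancel and each coin term has mean zero. Next, $S_0=0$ and $\gamma^t\chi_t$ is nonincreasing, so summation by parts gives

$$\sum_t\gamma^t\mu_tA_t=\sum_{t\ge1}S_t(\gamma^t\mu_t-\gamma^{t-1}\mu_{t-1})\le g\sum_{t\ge1}\gamma^t\chi_tS_t\,(\xi_{j(t)}-\xi_{j(t-1)}).$$

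Only the times $t=4R(j+1)$ contribute to the last sum. At such a time, $S_t$ is determined by earlier prices, by the laws up to time $t+H-2$, and by the randomization of the policy. The laws at times $t,\dots,t+R$ do not depend on $\xi$, and $R\ge H$. Thus $S_t$ is a function of $\xi_0,\dots,\xi_j$ and of variables independent of $\xi$.

Inside an epoch, the term therefore has mean zero by the martingale property. At the start of epoch $e\ge1$, it is at most $gn\eta^5\beta^{6e}$. These bounds sum to $D$.

*Step 3: a policy that knows $\xi$ earns more.* We describe a policy that also observes $\sigma_t$ and $Z_t$ at time $t$. Given $\xi$, its level $S_t$ is independent of $P_t$. By (7) with $G_t=\gamma V^*_{t+1}$, its return on $F(\xi)$ is at most $V_0^*(0)$.

Call a period *open* if it lies in the third quarter of its round and $Z_t=1$. Its price is then $\mu_t$. Call round $j$ *rising* if it is not the last of its epoch and $\xi_{j+1}>0$. Split the battery into three initially empty compartments, of sizes $1$, $r=\lfloor n/2\rfloor-1$ and $N=\lceil n/2\rceil$.

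- The first takes the action $\sigma_t$ in every paired period.
- The second takes the action $\sigma_t$ in every coin period, when this is feasible.
- The third acts only in open periods. In a rising round, it buys when $\sigma_t=1$ and it is not full. In any other round, it sells when $\sigma_t=-1$ and it is not empty.

The first two actions sum to $0$ or $\sigma_t$, and the third is $0$ or $-\sigma_t$. The total action is therefore feasible.

For even $p$, the first two compartments earn exactly $B$. For odd $p$, they earn at least $B$ minus the discounted value of the blocked sales, since a blocked purchase only saves money.

To bound this shortfall, let $x_d$ be the level of the second compartment before the coin of cycle $d$, and let $f(x)=(r+\frac12-x)^2$. Checking the interior levels and the two boundaries gives

$$\mathbb E[f(x_{d+1})-f(x_d)\mid x_d]=1-(r+1)\,\mathbf 1\{x_d=0\},$$

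which also holds when $r=0$. Summed with weights $\gamma^{dp}$, the left side has expectation at least $-f(0)\ge-(r+1)^2$. Hence

$$\sum_d\gamma^{dp}\,\mathbb P(x_d=0)\le\frac1{(r+1)(1-\gamma^p)}+r+1.$$

A blocked sale requires $x_d=0$ and a positive coin, and is worth at most $g$. We have $n/3\le r+1\le n/2$ and $(1-\gamma)/(1-\gamma^p)\le1/p+1-\gamma$. After multiplication by $1-\gamma$, the shortfall is therefore at most

$$\frac g2\Big[\frac3{np}+(1-\gamma)\Big(\frac3n+\frac n2\Big)\Big]\le\frac{3gn}M.\tag{10}$$

We turn to the third compartment. The number of open periods of a given sign in a round is independent of $\xi$. It is a sum of independent Bernoulli variables with total mean $wR/2=4n$. By the Chernoff bound, it is at most $n$ with probability at most $e^{-9n/8}<1/8$.

Let $j$ be a round that is not the last of its epoch. The compartment buys in round $j$ only if that round is rising, and then buys at most $N$ units. Since $\mathbb E[\xi_j\mathbf 1\{j\text{ rising}\}]=\eta^6$, the expected discounted cost is at most $Ng\beta^j\eta^6$.

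Suppose that $j$ is rising and $j+1$ is not. With conditional probability at least $3/4$, the compartment ends round $j$ full and ends round $j+1$ empty. Its discounted revenue in round $j+1$ is then at least $Ng\beta^{j+2}\xi_{j+1}$. Moreover, $\xi_{j+1}>0$ exactly when $j$ is rising, and

$$\mathbb E\big[\xi_{j+1}\mathbf 1\{j+1\text{ not rising}\}\big]\ge(1-\eta)\eta^5\ge\tfrac78\eta^5.$$

The expected revenue of round $j+1$, minus the expected cost of round $j$, is thus at least

$$Ng\eta^5\beta^{j+2}\Big(\frac{21}{32}-\frac18\Big)\ge\frac14ng\eta^5\beta^{j+2}.$$

Epoch $e\ge0$ has five such rounds $j$, each with $j+2\le6(e+1)$. All purchases have been counted, so the third compartment earns at least $5D/4$.

*Step 4: conclusion.* By Steps 2 and 3, the loss per period of any policy with look-ahead $H$, averaged over $\xi$, is at least $(1-\gamma)D/4$, less (10) when $p$ is odd. Since $1-\beta^6\le24R(1-\gamma)$,

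$$\frac{(1-\gamma)D}4\ge\frac{ng\eta^5\beta^6}{96R}\ge2^{-22}\beta^{16}\,\frac{gn}R.$$

By Step 1, the worst-case loss is at least this average. This proves (9). ∎

Step 2 uses only $|A_t|\le1$ and $0\le S_t\le n$. The lower bound therefore also applies to policies that trade fractional amounts, as is allowed in [1].

**Proof of the Corollary:** The upper bound is in Proposition 2. For the lower bound, let

$$\Phi(x)=\min\{n/x,\ \delta(x/n)^{1/q}\}.$$

The first expression is decreasing and the second is nondecreasing. Both equal $\delta^{q/(q+1)}$ at $x^*=n\delta^{-q/(q+1)}$. Let $x$ be the point of $[n+H,\kappa M]$ nearest to $x^*$. Then $\Phi(x)$ is one of $n/(n+H)$, $\delta^{q/(q+1)}$ and $\delta(\kappa M/n)^{1/q}$. In each case, $\Phi(x)\ge\kappa\rho$.

Take $R=p\lceil8x/p\rceil$. Since $p\le H\le x$, we have $8x\le R\le9x$. Proposition 3 applies, and

$$gn/R=\min\{n/R,\ \delta(R/8n)^{1/q}\}\ge\Phi(x)/9\ge\kappa\rho/9.$$

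For even $p$, we have $R\le9/(1-\gamma)$ and $\gamma\ge1/2$, so $\gamma^{64R}\ge4^{-576}$.

For odd $p$, we have $R\le9\kappa M$. Hence $\gamma^{64R}\ge1-576\kappa\ge1/2$ and $3/M\le27\kappa/R$. The right side of (9) is then at least $2^{-24}gn/R$. ∎

## V. APPLICATION TO RECALIBRATION RULES

The periodic policies of Proposition 2 may lower the discount factor, and they keep each solution for a full cycle. We show that each of these features can be necessary. Both examples have exact period $2p$.

### A. Planning with the true discount factor

**Proposition 4.** *For even $p$,*

$$\ell(\pi^\gamma)\ge\frac{\gamma^{2p}}{24p}\,\min\{1,\ \epsilon(1-\gamma)^{-1/q}\}.$$

When $\gamma^p\ge1/2$, this matches (6) within a factor of order $n$. For $q<\infty$ and any fixed $\epsilon>0$, the bound tends to $1/(24p)$ as $\gamma\to1$. In contrast, the guarantee $9\delta^{q/(q+1)}$ is uniform in $\gamma$ and vanishes with $\epsilon$. The failure needs an even cycle, since (6) gives $\ell(\pi^\gamma)\le8\delta(np)^{1/q}$ for odd $p$.

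**Proof:** Put

$$w=1-\gamma^2,\qquad g=\min\{1,\epsilon w^{-1/q}\},\qquad h=\gamma g/3,\qquad P_{\rm lo}=\gamma^pg/6.$$

The price is $h$ at odd times and $P_{\rm lo}$ at even times, with one exception. In even-numbered cycles, called *spiky*, each price $P_{\rm lo}$ is replaced by $g$ with probability $w$. The other cycles are called *calm*. Condition (1) holds.

Consider the true problem, or the periodic model built from either kind of cycle. Write $V_t$ for its value function, and put $z_t=\nabla V_t(1)$. For even $t$, (3) gives

$$\nabla V_{t+1}(2)\ge\gamma\min\{g/3,z_{t+2}\},\qquad z_t=\mathbb E\max\{P_t,\gamma\nabla V_{t+1}(2)\}.\tag{11}$$

It follows that

$$z_t\ge\begin{cases}\gamma^2\min\{g/3,z_{t+2}\}&\text{in a calm cycle},\\ wg+\gamma^4\min\{g/3,z_{t+2}\}&\text{in a spiky cycle}.\end{cases}\tag{12}$$

We claim that $z_0>g/3$, both in the true problem and in the spiky model. Suppose not. Since $wg+\gamma^4g/3>g/3$, (12) forces $z_t<g/3$ for $t=2,4,\dots,p$. Hence $z_0\ge\frac g2(1-\gamma^{2p})+\gamma^{2p}z_p$. In the true problem, (12) and $z_{2p}=z_0$ give $z_p\ge\gamma^pz_0$. In the spiky model, $z_p=z_0$. In both cases,

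$$z_0\ge\frac g2\cdot\frac{1-\gamma^{2p}}{1-\gamma^{3p}}>\frac g3,$$

a contradiction.

Both periodic models have period two. In the spiky model, the claim gives $\gamma\nabla U_0(1)>h$. Also,

$$\nabla U_0(2)\le\gamma\nabla U_1(1)=\gamma\max\{h,\gamma\nabla U_0(2)\},$$

so $\gamma\nabla U_0(2)<h$. At odd times of a spiky cycle, the policy therefore moves from any level in $\{0,1,2\}$ to level $1$.

In the calm model, $\nabla U_1(2)\le\gamma z_0$, so (11) gives $z_0=P_{\rm lo}$. In a calm cycle, the policy therefore sells at odd times whenever it can. It does not buy from level $1$ at even times.

By induction, the level is at most $1$ at even times. It equals $1$ at the start of each calm cycle, and the policy does not buy there. In the true problem, however, (11), (12) and the claim give $\gamma\nabla V^*_{p+1}(2)\ge\gamma^pg/3$. Buying is thus better than either other action by at least $\gamma^pg/6$.

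With $G_t=\gamma V^*_{t+1}$, the difference $V_0^*(0)-J^\pi$ is the discounted sum of the nonnegative slacks in (7). Keeping the times $p,3p,5p,\dots$ gives

$$\ell(\pi^\gamma)\ge\frac{(1-\gamma)\gamma^{2p}g}{6(1-\gamma^{2p})}\ge\frac{\gamma^{2p}g}{12p}.$$

The inequality $w\le2(1-\gamma)$ completes the proof. ∎

### B. Re-solving at every period

Let $\hat\pi^\theta$ be the policy that, at every time $t$, solves (4) for $F_t,\dots,F_{t+p-1}$ and applies only the first greedy decision.

**Proposition 5.** *Let $p\ge8$ be even, $n\ge5$ and $0<\theta\le\gamma$. Then, for every $q$,*

$$\ell(\hat\pi^\theta)\ge\epsilon\,\theta^{2p}/120.$$

*This loss is incurred on a deterministic price sequence.*

For $q=\infty$ and $\gamma^p\ge1/2$, the policy $\hat\pi^\gamma$ loses at least $\epsilon/480$, while $\pi^\gamma$ loses at most $8n\epsilon/p$. Receding-horizon control is known to fail at long horizons in other settings [17], [18]. In the example below, the wrong decisions come from the replicated prices.

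**Proof:** The prices have period $2p$. They begin with $\lfloor p/8\rfloor$ groups, each made of four low prices, one medium price and three high prices, in that order. Pairs (low, high) fill the remaining periods. The high price is $\epsilon$, the low price is a small $P_{\rm lo}>0$, and the medium price at time $s<p$ is

$$P_s=\tfrac\epsilon2\,\theta^{2p-s}(1+s/p).$$

All prices lie in $[0,\epsilon]$, so (1) holds.

The *reference policy* buys at low prices and sells at all others. Its level $u_t$ is at most $4$. It is zero at the start of each group and at every even time in $[p,2p]$. We prove two facts for times $t<p$; they recur with period $2p$. The value functions $U_s$ of the model built at time $t$ are indexed by absolute time.

*(i) At the start $t$ of a group, the policy does not buy if $S_t\ge1$.* Since $u_t=u_{t+p}=0$, the reference levels extend periodically along the model. Put $y_s=\nabla U_s(u_s+1)$. By (3), $y_s\le\max\{P_{\rm lo},\theta y_{s+1}\}$ at low prices, and $y_s\le\theta y_{s+1}$ at the others. By periodicity, $y_s\le P_{\rm lo}$ for all $s$. Hence $\theta\nabla U_{t+1}(2)<P_{\rm lo}$.

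*(ii) At a medium time $t$, the policy does not sell if $S_t\le4$.* Let $k_s=u_s+1$ for $t<s\le t+p$, so that $k_{t+1}=4$ and $k_{t+p}=1$. Continue this path with the values $2,1,0$.

Let $Q_s$ be $\theta^s$ times the model price at time $s$, and put $y_s=\theta^s\nabla U_s(k_s)$. Then $y_{t+p+3}=+\infty$. By (3), $y_s\ge y_{s+1}$ when the path steps up, and $y_s\ge\min\{Q_s,y_{s+1}\}$ when it steps down.

The path steps down only at medium prices with $t<s<p$ and at high prices with $s\le2p$. In both cases $Q_s>Q_t$. Thus $y_{t+1}>Q_t$, that is, $\theta\nabla U_{t+1}(4)>P_t$.

Now let $Y_t=S_t-u_t$. It can fall only at low prices, and can rise only at the others. It changes at least once in each group. Indeed, if $Y\ge1$ at the start of the group, then (i) applies. Otherwise $Y=0$, and either it changes during the four low prices or (ii) applies.

Let $Y_e^+$ and $Y_e^-$ be its total rise and total fall between times $2pe$ and $2p(e+1)$. Then $Y_e^++Y_e^-\ge\lfloor p/8\rfloor$. The partial sums of $Y_e^+-Y_e^-$ equal $S_{2p(e+1)}\ge0$, so summation by parts gives $\sum_e\gamma^{2pe}(Y_e^+-Y_e^-)\ge0$. Hence

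$$\sum_e\gamma^{2pe}Y_e^+\ge\frac{\lfloor p/8\rfloor}{2(1-\gamma^{2p})}.$$

The reference return exceeds that of $\hat\pi^\theta$ by $\sum_t\gamma^tP_t(Y_{t+1}-Y_t)$. Every medium or high price at a time $s<2p$ satisfies $\gamma^sP_s\ge\epsilon\theta^{2p}/2$. Therefore

$$\ell(\hat\pi^\theta)\ge\frac{\epsilon\,\theta^{2p}\lfloor p/8\rfloor}{8p}-2P_{\rm lo}.$$

For even $p\ge8$, we have $\lfloor p/8\rfloor\ge p/14$. A sufficiently small $P_{\rm lo}$ gives the result. ∎

## VI. CONCLUSION

For a lossless battery with independent, bounded and drifting prices, we have found the order of the minimax loss in the capacity, the cycle length, the look-ahead, the discount factor and the drift. The result holds for even $p$ when $n+H\le1/(1-\gamma)$, and for odd $p$ when $n+H\le2^{-30}M$. In this range, whenever one of the two drift terms of (2) is the smallest, the recalibration scheme of [1] is optimal up to a constant, provided that it uses a suitable planning discount factor.

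Several questions remain. The constants in the two bounds are far apart, and the lower bound does not cover odd cycles with a small capacity. The role of parity comes from the equality of the charging and discharging rates, and we do not know what replaces it for unequal rates. Conversion losses and correlated prices change the recursion (3), and would need a new sensitivity estimate.
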